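# The Complexity of Moment-based Safety Constraints for Learned High Relative Degree Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of evaluating a probabilistic safety constraint when the dynamics are a Gaussian process and the barrier function has relative degree $r$. Moment-based controllers need the mean and variance of the $r$th order control barrier condition, for which formulas have been available only when $r\le2$. Suppose the uncertain part of the system has $d$ states and is driven by known dynamics that it does not influence. We compute both moments exactly from the Taylor coefficients of the model in $2^{O(d\sqrt r)}$ operations. For fixed $d$, with the kernel part of the input, the problem is #P-hard and the exponent $\sqrt r$ is optimal under the counting exponential time hypothesis. When $d$ is proportional to $r$, approximating the variance within a factor $e^{r/4}$ is NP-hard, even for a squared exponential kernel. In contrast, if a matrix variate model has uncertain input gain and its sample paths have relative degree $r$, the condition is exactly Gaussian.

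## 1. Introduction

A robot that learns its dynamics during operation must convert the remaining model uncertainty into a constraint on its control input, and it must do so at every control update. Control barrier functions (Ames et al., 2019) provide such constraints for known dynamics. Exponential control barrier functions (Nguyen and Sreenath, 2016) cover the case in which the input first appears in the $r$th time derivative of the barrier. For a known model, large $r$ causes no computational difficulty, because Taylor-mode automatic differentiation evaluates the required derivatives at a cost polynomial in $r$ (Griewank and Walther, 2008).

Khojasteh et al. (2020) combined these barriers with a matrix variate Gaussian process (GP) model of the dynamics. They showed that safety can be specified through the mean and variance of the barrier condition. They computed both for $r\le2$ and suggested Monte Carlo estimation in general. Dhiman et al. (2021) recast the controller as a second order cone program, again with closed forms up to $r=2$. Castañeda et al. (2022) and Aali and Liu (2024) instead place a GP directly on the error in the barrier condition, which avoids propagating a distribution over the dynamics. To our knowledge, the cost of this propagation has not been studied. We know of no lower bound, and of no exact method for general $r$ other than term-by-term expansion.

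We ask how this cost grows with the relative degree, and make the following **contributions**. First, we show that the barrier condition is Gaussian for every $r$ if a matrix variate model has uncertain input gain and its sample paths have relative degree $r$. Second, for any smooth GP on $d$ states driven by a known subsystem that does not depend on them, we give an exact algorithm with $2^{O(d\sqrt r)}$ operations. Third, we show that the exponent $\sqrt r$ is optimal under the counting exponential time hypothesis. This holds already for an integrator chain with one unknown scalar function whose kernel is part of the input. Finally, we show that approximation is NP-hard when $d$ is proportional to $r$, and that plain Monte Carlo can need exponentially many samples when $d=1$.

The algorithm combines the doubling scheme of Brent and Kung (1978) with a triangular case of the inversion formula of Good (1960). The lower bounds rest on hardness results for the permanent (Valiant, 1979; Dell et al., 2014; Ebrahimnejad et al., 2025). **Notation, the cited hardness results, and all proofs are in the appendix.**

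## 2. Background

Consider the control-affine system
$$\dot{\mathbf x}=f(\mathbf x)+g(\mathbf x)\mathbf u=F(\mathbf x)\underline{\mathbf u},\qquad F=[\,f\;\;g\,],\qquad \underline{\mathbf u}=\begin{bmatrix}1\\ \mathbf u\end{bmatrix},\tag{1}$$
on an open set $\mathcal D\subset\mathbb R^n$, with $\mathbf u\in\mathbb R^m$ and safe set $\{h\ge0\}$. The barrier $h$ and all GP sample paths are assumed smooth.

### 2.1. Known Dynamics: Exponential Control Barrier Functions

We say that $h$ has relative degree $r$ if $\mathcal L_g\mathcal L_f^kh$ vanishes identically for $k\le r-2$ but not for $k=r-1$. Given gains $K_\alpha=(\gamma_0,\dots,\gamma_{r-1})$ and $\gamma_r=1$, the $r$th order control barrier condition is
$$Y:=\mathrm{CBC}^{(r)}(\mathbf x,\mathbf u)=\sum_{k=0}^r\gamma_k\mathcal L_f^kh(\mathbf x)+\mathcal L_g\mathcal L_f^{r-1}h(\mathbf x)\mathbf u=\sum_{k=0}^r\gamma_k\frac{d^k}{dt^k}h(\mathbf x(t))\Big|_{t=0}.\tag{2}$$
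Here $\mathbf x(t)$ solves (1) from $\mathbf x$ with the input held at $\mathbf u$. For suitable gains and initial states, maintaining $Y\ge0$ keeps the system safe (Nguyen and Sreenath, 2016).

### 2.2. Learned Dynamics: Moment-based Safe Control

Let $F$ be a GP, either a prior or a posterior. It is *matrix variate* if
$$\mathrm{vec}\,F\sim\mathcal{GP}\big(\mathrm{vec}\,\mathbf M(\mathbf x),\ \mathbf B(\mathbf x,\mathbf x')\otimes\mathbf A\big),\qquad \mathbf A\in\mathbb R^{n\times n},\quad\mathbf B(\mathbf x,\mathbf x')\in\mathbb R^{(m+1)\times(m+1)},\tag{3}$$
where the covariance may be singular. We say that the *model has relative degree $r$* if almost every sample path does. Khojasteh et al. (2020) enforce $\mathbb P(Y\ge\zeta)\ge p$ through Cantelli's inequality, by solving
$$\min_{\mathbf u}\ \mathbf u^\top Q\mathbf u\qquad\text{s.t.}\qquad\mathbb E[Y]-\zeta\ge\sqrt{\tfrac{p}{1-p}}\,\sqrt{\mathrm{Var}[Y]}.\tag{4}$$
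The mean is affine in $\mathbf u$ and the variance is quadratic. Their values at $O(m^2)$ inputs therefore determine the program.

## 3. Problem Statement

Consider a GP model of relative degree $r$, a state $\mathbf x$, and an input $\mathbf u$.

**Problem 1.** Compute $\mathbb E[Y]$ and $\mathrm{Var}[Y]$ exactly, and determine how the required time grows with $r$.

**Problem 2.** Determine whether these moments, or the solution of (4), can be approximated in time polynomial in $r$.

## 4. Matrix Variate Models with Uncertain Input Gain

In (3), the drift and the input gain share the row covariance $\mathbf A$. If the gain is uncertain, any direction in which the gain surely vanishes is also a direction in which the drift is known. Repeating this observation solves Problem 1 for such models.

**Theorem 1.** *Suppose the model (3) has relative degree $r$, and the $m\times m$ block of $\mathbf B(\mathbf x,\mathbf x)$ corresponding to $g$ is nonzero on a dense subset of $\mathcal D$. Let $\bar f$ be the mean drift and $h_k:=\mathcal L_{\bar f}^kh$. Then $Y$ is Gaussian, with*
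$$\mathbb E[Y]=\nabla h_{r-1}^\top\mathbf M(\mathbf x)\underline{\mathbf u}+\sum_{k<r}\gamma_kh_k(\mathbf x),\qquad\mathrm{Var}[Y]=\big(\underline{\mathbf u}^\top\mathbf B(\mathbf x,\mathbf x)\underline{\mathbf u}\big)\big(\nabla h_{r-1}^\top\mathbf A\nabla h_{r-1}\big).$$

The chance constraint is then equivalent to the constraint in (4) with $\sqrt{p/(1-p)}$ replaced by the normal quantile $\Phi^{-1}(p)$. At $p=0.999$, this lowers the factor from $31.6$ to $3.09$.

**Remark 1.** For $r\ge2$, the hypotheses force $\mathbf A\nabla h=0$. The non-Gaussian calculation for $r=2$ in Khojasteh et al. (2020) remains necessary outside these hypotheses. Examples are a known gain, or a model whose sample paths lack the relative degree of the plant.

## 5. Exact Moments for Systems with Few Uncertain States

We now allow an arbitrary covariance, and consider an uncertain plant driven by known actuator dynamics or input filters.

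**Assumption 1.** The state splits as $\mathbf x=(\mathbf z,\mathbf v)$ with $\mathbf z\in\mathbb R^d$. The equation for $\mathbf v$ is known and does not involve $\mathbf z$.

For fixed $\mathbf x$ and $\mathbf u$, the path $\mathbf v(t)$ is deterministic. After translating $\mathbf z$, we may write
$$\dot{\mathbf z}=V(t,\mathbf z),\quad\mathbf z(0)=0,\qquad Y=\sum_{k=0}^r\gamma_k\,k!\,[t^k]H(t,\mathbf z(t)),\tag{5}$$
where $V$ is a GP and $H$ is deterministic. The *Taylor data* consist of the gains, the Taylor coefficients of $H$, and the means and covariances of the Taylor coefficients of $V$, all at the origin and up to order $r$.

One could expand $Y$ in the Taylor coefficients of $V$ and average each monomial. Even when $V$ is independent of $t$, the number of candidate monomials grows like $\exp(\Theta(r^{d/(d+1)}))$ for fixed $d$. We obtain the exponent $\sqrt r$ for every fixed $d$ by using coefficients along the trajectory instead.

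### 5.1. A Subexponential Algorithm

Let $a_j:=[t^j]\mathbf z(t)$ and $I_k:=\{j\le r:2^k\le j<2^{k+1}\}$. For $j\in I_k$, define
$$S_j:=[t^{j-1}]\,V\Big(t,\sum_{l<2^k}a_lt^l\Big)\in\mathbb R^d,\qquad D_j:=[t^{j-1}]\,\partial_{\mathbf z}V\Big(t,\sum_{l<j}a_lt^l\Big)\in\mathbb R^{d\times d}.\tag{6}$$

**Lemma 1.** *For $j\in I_k$,*
$$j\,a_j=S_j+\sum_{l=2^k}^{j-1}D_{j-l}\,a_l.\tag{7}$$

Now regard the entries of $S_j$ and $D_j$ as indeterminates of weight $j$, and collect them in a vector $\mathbf y=(y_i)$. Equation (7) defines polynomials $a_j(\mathbf y)$. Substituting them in the expression for $Y$ in (5) gives a deterministic polynomial $\Psi(\mathbf y)$. Substituting them in the right-hand sides of (6) gives a random polynomial $G_i(\mathbf y)$ for each $y_i$.

Each $G_i$ is linear in $V$, so $G(\mathbf y)$ is Gaussian for fixed $\mathbf y$. Its mean $\mu(\mathbf y)$ and covariance $C(\mathbf y)$ are polynomials determined by the Taylor data. By Gaussian integration by parts, its moments $m_\beta(\mathbf y):=\mathbb E[G(\mathbf y)^\beta]$ satisfy
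$$m_0=1,\qquad m_{\beta+e_i}=\mu_i\,m_\beta+\sum_l\beta_l\,C_{il}\,m_{\beta-e_l}.\tag{8}$$

For each $k$, the entries of $(S_j)_{j\in I_k}$ form one *layer* of indeterminates, and the entries of $(D_j)_{j\in I_k}$ form another. Let $\mathcal A_R$ be the set of multi-indices whose restriction to each layer has weight at most $R$.

**Theorem 2.** *Consider a GP model of relative degree $r$ satisfying Assumption 1. For every integer $q\ge1$,*
$$\mathbb E[Y^q]=\sum_{\beta\in\mathcal A_{qr}}[\mathbf y^\beta]\big(\Psi(\mathbf y)^q\,m_\beta(\mathbf y)\big).\tag{9}$$
*This sum can be evaluated from the Taylor data with $2^{O(d\sqrt{qr})}$ arithmetic operations. For rational Taylor data of bit length $L$, the mean and variance of $Y$ can be computed exactly in time $2^{O(d\sqrt r)}L^{O(1)}$.*

For example, let $d=1$ and $V=w(z)$. Then (7) gives $\dddot z(0)=2S_3+D_1S_2$. The polynomials $G_i$ for $S_1,S_2,S_3,D_1$ are $w$, $w'S_1$, $w''S_1^2/2$, $w'$, with $w$ and its derivatives evaluated at $0$. Formula (9) returns $\mathbb E[w''w^2+(w')^2w]$, as it should.

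### 5.2. A Matching Lower Bound

Consider an integrator chain with one unknown scalar function $w$:
$$\dot x_1=x_2+w(x_1),\quad\dot x_2=x_3,\quad\dots,\quad\dot x_r=u,\qquad h(\mathbf x)=x_1.\tag{10}$$
Every sample path has relative degree $r$, with $\mathcal L_g\mathcal L_f^{r-1}h=1$, and Assumption 1 holds with $d=1$. If $w$ has kernel $\kappa$, the model is matrix variate, with $\mathbf A=e_1e_1^\top$ and $\mathbf B=\mathrm{diag}(\kappa(x_1,x_1'),0)$.

**Theorem 3.** *In (10), let $w$ be a polynomial with jointly Gaussian coefficients, whose rational mean and covariance are part of the input. Computing $\mathbb E[Y]$ at $\mathbf x=0$, $u=0$ is #P-hard under polynomial-time Turing reductions. Under the counting exponential time hypothesis (#ETH), it cannot be done in time $2^{o(\sqrt r)}L^{O(1)}$, where $L$ is the input length. Both statements hold for any prescribed rational gains computable in time polynomial in $r$.*

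Thus, under #ETH, the optimal exponent in Problem 1 is $\Theta(\sqrt r)$ for the systems of Assumption 1 with any fixed $d$. The proof encodes an $N\times N$ permanent in the first $O(N^2)$ expected time derivatives of a scalar random differential equation.

## 6. Extension to Approximate Evaluation

Theorem 3 concerns exact values and specially constructed kernels. If the number of uncertain states grows with $r$, hardness holds for a standard kernel and for very coarse approximations.

**Theorem 4.** *For each even $r$ there is a family of models (3) of relative degree $r$, with $n=3r$ and $m=1$, in which only the rational matrix $\mathbf A$ varies. The barrier is linear, the mean drift is quadratic, the gain is known, and the kernel is squared exponential in the first $r$ states. At $\mathbf x=0$, for any gains, the following hold.*

1. *It is NP-hard to approximate $\mathrm{Var}[Y]$ within a factor $e^{r/4}$.*
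2. *For $Q=1$, $\zeta=0$ and any fixed rational $p\in(0,1)$, it is NP-hard to approximate the minimizer of (4) within a factor $e^{r/8}$.*
3. *Under #ETH, $\mathrm{Var}[Y]$ cannot be computed exactly in time $2^{o(r)}L^{O(1)}$.*

In particular, no polynomial-time sampling scheme achieves these approximation factors unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Remark 2.** In the families of Theorems 3 and 4, drawing one sample of $Y$ takes polynomially many real operations and standard normal draws. For a given input, $O(\varepsilon^{-2})$ samples estimate $\mathbb P(Y\ge\zeta)$ to accuracy $\varepsilon$ with fixed confidence, whatever the value of $r$. The hardness therefore comes from replacing the chance constraint by moments. The chance constraint itself is easy to test to a fixed tolerance.

## 7. Example: Monte Carlo with a Squared Exponential Prior

Plain Monte Carlo estimation also fails on a standard model, without any complexity assumption.

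**Proposition 1.** *In (10), let $w$ be centered with kernel $e^{-(s-s')^2/2}$. Let $r\ge3$ be odd, $\gamma_k=\binom rk$, $\mathbf x=0$ and $u=0$. There is an absolute constant $c$ such that, with probability at least $0.99$, the sample variance $\widehat{\mathrm{Var}}$ of $N\ge2$ independent draws of $Y$ satisfies*
$$\widehat{\mathrm{Var}}\le\Big(\frac{c\log N}{r}\Big)^r\,\mathrm{Var}[Y].$$

Hence $e^{\Omega(r)}$ samples are needed before the estimate is likely to reach even half of the true variance.

## 8. Conclusion

The cost of a moment-based safety constraint depends on where the uncertainty enters. Matrix variate models of relative degree $r$ with uncertain gain have closed-form moments. For a fixed number of uncertain states driven by a known subsystem, the exact cost is $2^{\Theta(\sqrt r)}$ under #ETH. For general models, even exponentially coarse approximation is NP-hard. These bounds are asymptotic, and we have not optimized their constants. The optimal dependence on $d$ remains open, as does the exact complexity of (10) for squared exponential posteriors.

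## Appendix A. Notations

We write $[t^k]$ and $[\mathbf y^\beta]$ for Taylor coefficients at the origin, and $e_i$ for coordinate vectors. The weight of a monomial is the sum of the weights of its factors. The weighted degree of a polynomial is the largest weight among its monomials. To approximate $X\ge0$ within a factor $c$ is to output a number in $[X,cX]$.

For a symmetric matrix $\Gamma$, let $\langle\cdot\rangle_\Gamma$ be the linear functional on polynomials in $Z=(Z_i)$ given by the Isserlis formula. That is, $\langle Z_{i_1}\cdots Z_{i_k}\rangle_\Gamma$ is the sum, over pairings of the factors, of the products of the corresponding entries of $\Gamma$. This functional is polynomial in $\Gamma$ and factorizes over the blocks of a block diagonal $\Gamma$. If $\Gamma\succeq0$, it is the expectation under $\mathcal N(0,\Gamma)$.

## Appendix B. Remarks on Complexity

The hypothesis #ETH states that, for some $c>0$, the satisfying assignments of 3-CNF formulas with $N$ variables cannot be counted in deterministic time $O(2^{cN})$. We use two published results.

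**Fact 1** (Valiant, 1979; Dell et al., 2014). Computing the permanent of an $N\times N$ matrix with entries in $\{-1,0,1\}$ is #P-hard. Under #ETH, it cannot be done in time $2^{o(N)}$.

**Fact 2** (Ebrahimnejad et al., 2025). For every positive $c$ smaller than Euler's constant $0.577\ldots$, it is NP-hard to approximate the permanent of an $N\times N$ Hermitian positive semidefinite matrix within a factor $e^{cN}$.

## Appendix C. Proofs

### C.1. Proof of Theorem 1 (uncertain input gain)

We show by induction that almost surely $\mathcal L_f^kh=h_k$ on $\mathcal D$ for all $k\le r-1$. The case $k=0$ is trivial. Suppose the claim holds for some $k\le r-2$. For each column $g_j$ of $g$, the relative degree condition gives $\nabla h_k^\top g_j=0$ almost surely. Indexing the columns of $F$ by $0,\dots,m$, we obtain
$$0=\mathrm{Var}[\nabla h_k^\top g_j(\mathbf x)]=\mathbf B_{jj}(\mathbf x,\mathbf x)\,\nabla h_k^\top\mathbf A\nabla h_k,\qquad j=1,\dots,m.$$

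A nonzero positive semidefinite block has a positive diagonal entry. Hence $\mathbf A\nabla h_k=0$ on a dense set, and by continuity on $\mathcal D$. It follows that $\mathcal L_f^{k+1}h=\nabla h_k^\top f$ has zero variance at each point. It therefore equals its mean $h_{k+1}$ almost surely on a countable dense set, and by continuity everywhere. This completes the induction.

Consequently $Y=\nabla h_{r-1}^\top F(\mathbf x)\underline{\mathbf u}+\sum_{k<r}\gamma_kh_k(\mathbf x)$. This is affine in $F(\mathbf x)$, and (3) gives its mean and variance. $\square$

### C.2. Proof of Lemma 1 (doubling recursion)

Let $\mathbf z_k(t):=\sum_{l<2^k}a_lt^l$. Since $\mathbf z-\mathbf z_k=O(t^{2^k})$, Taylor's formula gives
$$\dot{\mathbf z}=V(t,\mathbf z)=V(t,\mathbf z_k)+\partial_{\mathbf z}V(t,\mathbf z)\,(\mathbf z-\mathbf z_k)+O(t^{2^{k+1}}).$$
Compare the coefficients of $t^{j-1}$, using $[t^{i-1}]\,\partial_{\mathbf z}V(t,\mathbf z(t))=D_i$. $\square$

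### C.3. Proof of Theorem 2 (exact algorithm)

Put $R:=qr$.

**Step 1: Triangular structure.** Order the layers by increasing $k$, placing the $S$-layer of $I_k$ before the $D$-layer of $I_k$. In (7) we have $j-l<2^k$. So for $j\in I_k$, the polynomial $a_j(\mathbf y)$ involves only the $S$-layer of $I_k$ and earlier $D$-layers. By induction on $j$, it is weighted homogeneous of degree $j$.

Substitution in (6) now gives two properties:

- Each $G_i$ involves only layers strictly earlier than the layer of $y_i$.
- The weighted degree of $G_i$ is at most the weight of $y_i$.

Likewise, $\Psi$ has weighted degree at most $r$. By the first property, $\mathbf y=G(\mathbf y)$ has a unique solution $\mathbf y^*$. By Lemma 1, the true values (6) solve this system. Hence $Y=\Psi(\mathbf y^*)$.

**Step 2: Inversion.** We claim that, for any layered system with these two properties, every polynomial $P$ of weighted degree at most $R$ satisfies
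$$P(\mathbf y^*)=\sum_{\beta\in\mathcal A_R}[\mathbf y^\beta]\big(P\,G^\beta\big).\tag{11}$$
We use induction on the number of layers. With no layers, there is nothing to prove.

Otherwise write $\mathbf y=(\mathbf y',\mathbf y'')$, where $\mathbf y''$ is the last layer, and split $G$ and $\beta$ accordingly. Expand $P=\sum_{\beta''}P_{\beta''}(\mathbf y')(\mathbf y'')^{\beta''}$, where each $\beta''$ has weight at most $R$. No $G_i$ involves $\mathbf y''$, so
$$[\mathbf y^\beta](PG^\beta)=[(\mathbf y')^{\beta'}]\big(P_{\beta''}\,(G'')^{\beta''}(G')^{\beta'}\big).$$
Summing over $\beta''$ replaces $P$ by $P(\mathbf y',G''(\mathbf y'))$. This polynomial again has weighted degree at most $R$, and has the same value at the fixed point. The induction hypothesis gives (11).

Taking $P=\Psi^q$ and then expectations proves (9).

**Step 3: Counting.** A layer belonging to $I_k$ has at most $A:=d^22^k$ indeterminates, each of weight at least $2^k$. A monomial of weight at most $R$ in that layer has at most $B:=R/2^k$ factors. There are at most $\binom{A+\lfloor B\rfloor}{A}$ such monomials.

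For integers $1\le a\le b$,
$$\log\binom{a+b}{a}\le a\big(1+\log2+\log(b/a)\big)\le3a^{2/3}b^{1/3},$$
where we used $\log x\le3(x^{1/3}-1)$. The logarithm of the count for one layer is therefore at most
$$3\min(A,B)^{2/3}\max(A,B)^{1/3}=3d\sqrt R\;2^{-|k-k_0|/3},\qquad k_0:=\log_2(\sqrt R/d).$$
This also holds when $B<1$, since the count is then $1$. There are two layers for each $k$, and $\sum_k2^{-|k-k_0|/3}<10$. Hence
$$|\mathcal A_R|\le e^{60d\sqrt R}.$$

**Step 4: Evaluation.** The set $\mathcal A_R$ is closed under decreasing a coordinate, so the monomials outside it span an ideal. We compute modulo this ideal, which preserves all coefficients used in (9). Each ring operation costs $O(|\mathcal A_R|^2)$ arithmetic operations.

First compute $a_j(\mathbf y)$ from (7). Next compute the products $t^l\big(\sum_ja_j(\mathbf y)t^j\big)^\nu$, for $l+|\nu|\le r$, up to order $t^r$. Do the same for the truncated sums in (6). There are $\binom{r+d+1}{d+1}\le(r+1)^{d+1}=2^{O(d\sqrt r)}$ pairs $(l,\nu)$.

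The polynomials $\Psi$ and $\mu_i$ are linear in the $t$-coefficients of these products, and $C_{il}$ is bilinear in them, with scalar coefficients given by the Taylor data. Finally, run (8) over $\mathcal A_R$ and evaluate (9). The total is $2^{O(d\sqrt R)}$ operations.

For the bit complexity, note that $|\beta|\le2\sum_kR/2^k\le4R$ on $\mathcal A_R$. Every intermediate number is thus a sum of at most $2^{\mathrm{poly}(R,d)}$ products, each with $\mathrm{poly}(R)$ factors. Each factor is an input number, an integer at most $4R$, or the reciprocal of an integer at most $r$. Over a common denominator, all bit lengths are polynomial in $R$, $d$ and $L$. $\square$

### C.4. Proof of Theorem 3 (lower bound)

At $\mathbf x=0$ and $u=0$, the first state of (10) is the solution of
$$\dot\varphi=w(\varphi),\qquad\varphi(0)=0.\tag{12}$$
Lemma 2 expresses a permanent through powers of a cubic polynomial. Lemma 3 finds those powers among the Taylor coefficients of $\varphi$. The calculation in Lemma 2 uses the link between formal Gaussian integrals and Lagrange inversion (Abdesselam, 2003).

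**Lemma 2.** *Let $\mathbf P\in\{-1,0,1\}^{N\times N}$. One can construct in polynomial time a symmetric integer matrix $\Gamma$ and a polynomial $U_\tau(Z)$, affine in a parameter $\tau$, such that $U_\tau$ is a sum of $6N$ products of three affine forms in $Z$, and*
$$\mathrm{per}\,\mathbf P=[\tau^{2N}]\sum_{k=1}^{4N}\frac{\langle U_\tau^k\rangle_\Gamma}{k!}.$$

**Proof.** For $v=1,\dots,2N$, introduce seven variables $q_v,b_v,\bar b_v,c_v,\bar c_v,d_v,\bar d_v$. On the variables $q_v$, let $\Gamma=\begin{bmatrix}0&\mathbf P\\ \mathbf P^\top&0\end{bmatrix}$, so that $\langle\prod_vq_v\rangle_\Gamma=\mathrm{per}\,\mathbf P$. Give each pair $(b_v,\bar b_v)$, $(c_v,\bar c_v)$, $(d_v,\bar d_v)$ the block $\begin{bmatrix}0&1\\1&0\end{bmatrix}$, and set all other entries to zero. Then $\langle b_v^i\bar b_v^j\rangle_\Gamma=i!\,\mathbf 1_{i=j}$, and likewise for the other pairs. Define
$$U_\tau:=\sum_vU_{\tau,v},\qquad U_{\tau,v}:=\tau q_v\bar b_v(1-b_v)+b_vc_v\bar c_v+b_vd_v\bar d_v.$$

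Treat $\exp(\lambda U_{\tau,v})$ as a formal series in $\lambda$. Averaging over $(c_v,\bar c_v)$ and $(d_v,\bar d_v)$ produces the factor $(1-\lambda b_v)^{-2}$. Averaging next over $(b_v,\bar b_v)$ gives
$$\sum_{i\ge0}(\lambda\tau q_v)^i\,[b^i]\frac{(1-b)^i}{(1-\lambda b)^2}.$$
The coefficient of $\tau^i$ is a polynomial in $\lambda$ of degree at most $2i$. At $\lambda=1$, it equals $q_v^i[b^i](1-b)^{i-2}$. This is $1$ for $i=0$, $q_v$ for $i=1$, and $0$ for $i\ge2$.

In the product over $v$, the coefficient of $\tau^{2N}$ therefore has degree at most $4N$ in $\lambda$, and equals $\prod_vq_v$ at $\lambda=1$. Averaging over the $q_v$ proves the lemma. $\square$

**Lemma 3.** *Let $U(Z)$ be a sum of $J$ products of three rational affine forms, and let $k\ge1$. In time polynomial in $k$ and the size of $U$, one can construct a rational polynomial $\rho(s)$ and a polynomial $\psi(s)$ with coefficients rational and affine in $Z$, both vanishing at $s=0$, with the following property. Put*
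$$w(s):=\frac{1+\varepsilon\psi(s)}{1+\lambda\rho(s)+\nu\sigma'(s)},\qquad\sigma(s):=s^2(1-s)^2,\qquad r_0:=20k(5k+8J).\tag{13}$$
*Then the solution of (12) satisfies*
$$[\lambda^k\varepsilon^{3k}\nu^{k-1}]\sum_{j\le r_0}\frac{\varphi^{(j)}(0)}{j!}=\frac{(-1)^{k-1}}{k}\binom{2k-2}{k-1}\,U(Z)^k.\tag{14}$$

**Proof.** *Construction.* The sum
$$\frac1{48}\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,(\epsilon_1X_1+\epsilon_2X_2+\epsilon_3X_3)^j$$
vanishes for $j=0,1,2$ and equals $X_1X_2X_3$ for $j=3$. Applying this to each product in $U$ gives rationals $c_i$ and affine forms $\ell_i(Z)$, for $i\le8J$, such that $\sum_ic_i\ell_i^j$ vanishes for $j\le2$ and equals $U$ for $j=3$.

Let $s_i:=i+1$, $\omega(s):=s(1-s)^{5k}$ and $\Delta:=5k+8J$. By Lagrange interpolation, choose $\psi$ divisible by $\omega$, of degree at most $\Delta$, with $\psi(s_i)=\ell_i$. Choose $\rho=\omega\tilde\rho$, with $\deg\tilde\rho\le3\Delta$, so that
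$$\int_0^1\rho(s)P(s)\,ds=\sum_ic_iP(s_i)\qquad\text{whenever }\deg P\le3\Delta.$$
This is a rational linear system for $\tilde\rho$. Its matrix is positive definite because $\omega>0$ on $(0,1)$. We obtain
$$\int_0^1\rho\,\psi^j=0\quad(j=0,1,2),\qquad\int_0^1\rho\,\psi^3=U.\tag{15}$$

*Degrees.* The polynomials $\psi$, $\rho$, $\sigma'$ have degree at most $4\Delta$. Write $w=\sum_iw_i$ and $\varphi=\sum_i\varphi_i$, with $w_i$ and $\varphi_i$ homogeneous of degree $i$ in $(\varepsilon,\lambda,\nu)$. Then $w_0=1$, $\varphi_0=t$, and $\deg_sw_i\le4i\Delta$.

By induction, $\deg_t\varphi_i\le4i\Delta+1$. Indeed, for $i\ge1$, a term of $\dot\varphi_i$ comes from some $w_l$ with $l\ge1$. It is a product of at most $4l\Delta$ factors $\varphi_j$ whose indices sum to $i-l$. Its degree is therefore at most $4(i-l)\Delta+4l\Delta$.

From now on, work modulo $\mathfrak m^{5k}$, where $\mathfrak m$ is the ideal generated by $\varepsilon,\lambda,\nu$. This retains the coefficient in (14), whose total degree is $5k-1$. Now $\varphi$ is a polynomial in $t$ of degree at most $r_0$, so the sum in (14) equals $\varphi(1)$. Write $\varphi(1)=1+\delta$, with $\delta\in\mathfrak m$.

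*Evaluation at $t=1$.* The function $T(s):=\int_0^s1/w$ is also a polynomial modulo $\mathfrak m^{5k}$, and $T(\varphi(t))=t$. In particular, $T(1+\delta)=1$. Both $\psi$ and $\rho$ are divisible by $(1-s)^{5k}$, and $\delta^{5k}=0$, so they do not contribute to $T(1+\delta)-T(1)$. Hence
$$\delta+\nu\delta^2(1+\delta)^2=\chi,\qquad\chi:=1-T(1)=-\sum_{j\ge1}(-\varepsilon)^j\int_0^1(1+\lambda\rho+\nu\sigma')\,\psi^j,$$
where we used $\int_0^1\rho=\int_0^1\sigma'=0$. Lagrange inversion gives $\delta=\sum_{i\ge1}B_i(\nu)\chi^i$, with
$$B_i(\nu)=\frac1i\,[x^{i-1}]\big(1+\nu x(1+x)^2\big)^{-i}.$$

By (15), $\chi$ equals $\lambda\varepsilon^3U$ plus terms whose $\varepsilon$-degree strictly exceeds three times their $\lambda$-degree. None of those terms can contribute to $\lambda^k\varepsilon^{3k}$. Therefore $[\lambda^k\varepsilon^{3k}]\,\delta=B_k(\nu)U^k$. Finally, $[\nu^{k-1}]B_k=\frac1k\binom{-k}{k-1}$, which is the constant in (14). $\square$

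**The reduction.** Suppose an oracle returns $\mathbb E[Y]$ for (10). Replacing $w$ by $cw$ multiplies $\varphi^{(i)}(0)$ by $c^i$. Since the highest gain is $1$, interpolation in $c$ recovers $\mathbb E[\varphi^{(j)}(0)]$ from $j+1$ queries of relative degree $j$.

Given $\mathbf P$, take $\Gamma$ and $U_\tau$ from Lemma 2. Fix $k\le4N$ and an integer $\tau\in[0,4N]$, and apply Lemma 3 with $J=6N$. Then $r_0=O(N^2)$.

Let $Z\sim\mathcal N(0,\Gamma+\theta I)$, which is a valid distribution for $\theta\ge N$. For integer values of $\varepsilon,\lambda,\nu,\theta$, the Taylor polynomial of (13) of degree $r_0$ has jointly Gaussian coefficients with rational mean and covariance. It gives the same derivatives $\varphi^{(j)}(0)$ as (13) for $j\le r_0$. The oracle therefore supplies their expectations.

The derivative $\varphi^{(j)}(0)$ is a linear combination of products of $j$ Taylor coefficients of $w$ whose orders sum to $j-1$. The coefficient $[s^i]w$ is affine in $\varepsilon$ and in $Z$. It has degree at most $i$ in $(\lambda,\nu)$, because $\rho(0)=\sigma'(0)=0$. Thus $\mathbb E[\varphi^{(j)}(0)]$ is a polynomial of degree at most $j$ in each of $\varepsilon,\lambda,\nu,\theta$.

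Recover this polynomial by interpolation on an integer grid with $\theta\ge N$, and then set $\theta=0$. This gives $\langle\varphi^{(j)}(0)\rangle_\Gamma$, and (14) gives $\langle U_\tau^k\rangle_\Gamma$. Interpolation in $\tau$ and Lemma 2 then give $\mathrm{per}\,\mathbf P$.

The reduction runs in polynomial time, and every query has relative degree $O(N^2)$. An oracle running in time $2^{o(\sqrt r)}L^{O(1)}$ would compute the permanent in time $2^{o(N)}$. Both claims follow from Fact 1. $\square$

### C.5. Proof of Theorem 4 (hardness of approximation)

Let $r=2N$, and let $\Sigma$ be an $N\times N$ Hermitian positive semidefinite matrix with rational real and imaginary parts. Take complex states $z_1,\dots,z_N,b_1,\dots,b_N$ and real states $v_1,\dots,v_r$, for a total of $3r$ real states. With $b_0:=1$, set
$$\dot z_j=w_j(\mathbf z),\qquad\dot b_j=z_jb_{j-1},\qquad\dot v_1=v_2,\ \dots,\ \dot v_r=u,\qquad h=v_1+\mathrm{Re}\,b_N.$$
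Let $(\mathrm{Re}\,w,\mathrm{Im}\,w)$ be a centered GP with covariance
$$e^{-\|\mathbf z-\mathbf z'\|^2/2}\cdot\frac12\begin{bmatrix}\mathrm{Re}\,\Sigma&-\mathrm{Im}\,\Sigma\\ \mathrm{Im}\,\Sigma&\mathrm{Re}\,\Sigma\end{bmatrix}.$$
Padding the constant matrix with zeros gives $\mathbf A$. The model has the form (3) with $\mathbf B=\mathrm{diag}(e^{-\|\mathbf z-\mathbf z'\|^2/2},0)$. Since $u$ affects only $\mathbf v$, every sample path has relative degree $r$.

Put $\xi:=w(0)$, so that $\mathbb E[\xi\xi^*]=\Sigma$ and $\mathbb E[\xi\xi^\top]=0$. Starting from $\mathbf x=0$, we have $z_j=\xi_jt+O(t^2)$. By induction,
$$b_j(t)=\frac{\xi_1\cdots\xi_j}{2^jj!}\,t^{2j}+O(t^{2j+1}).$$
By (2), $Y=u+(2N-1)!!\,\mathrm{Re}\,X$, where $X:=\xi_1\cdots\xi_N$. The Isserlis formula gives $\mathbb E[X]=\mathbb E[X^2]=0$, together with the standard identity $\mathbb E|X|^2=\mathrm{per}\,\Sigma$ (see Anari et al., 2017). Hence
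$$\mathbb E[Y]=u,\qquad\mathrm{Var}[Y]=\tfrac12\big((2N-1)!!\big)^2\,\mathrm{per}\,\Sigma.$$

Part 1 follows from Fact 2 with $c=1/2$. The minimizer of (4) is $u^*=\big(\tfrac p{1-p}\mathrm{Var}[Y]\big)^{1/2}$, which gives part 2.

For part 3, let $\mathbf P$ be as in Fact 1, and take
$$\Sigma=\begin{bmatrix}\theta I&\mathbf P+sI\\ \mathbf P^\top+sI&\theta I\end{bmatrix}.$$
This matrix is positive semidefinite when $\theta\ge\|\mathbf P\|+|s|$, and its permanent is a polynomial in $(\theta,s)$. Interpolating and setting $\theta=0$ gives $\mathrm{per}(\mathbf P+sI)^2$. The monic square root of this polynomial in $s$ is $\mathrm{per}(\mathbf P+sI)$, whose constant term is $\mathrm{per}\,\mathbf P$. The relative degree is linear in the order of $\mathbf P$, so Fact 1 applies. $\square$

### C.6. Proof of Proposition 1 (Monte Carlo)

Write $w(s)=e^{-s^2/2}\sum_{j\ge0}Z_js^j/\sqrt{j!}$, with independent standard normal $Z_j$. Then $Y=\sum_k\binom rk\varphi^{(k)}(0)$, where $\varphi$ solves (12).

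**Step 1: The variance is large.** The variable $Y$ is a polynomial of degree $r$ in the $Z_j$. Its coefficient of $Z_0^r$ is $\phi^{(r)}(0)$, where $\dot\phi=e^{-\phi^2/2}$ and $\phi(0)=0$. Projecting $Y$ on the $r$th normalized Hermite polynomial in $Z_0$ gives
$$\mathrm{Var}[Y]\ge r!\,\phi^{(r)}(0)^2.$$

We have $\phi(t)=-iW(it)$, where $\dot W=e^{W^2/2}$ and $W(0)=0$. The series $e^{x^2/2}$ dominates $1+x^2/2$ coefficientwise, so $W$ dominates $\sqrt2\tan(t/\sqrt2)$ coefficientwise. For odd $r$, the partial fraction expansion of the tangent gives $[x^r]\tan x\ge2(2/\pi)^{r+1}\ge(2/\pi)^r$. Therefore
$$\mathrm{Var}[Y]\ge2\,(r!)^3\,(2/\pi^2)^r.\tag{16}$$

**Step 2: The samples are small.** Let $M:=\max_{|s|\le1}|w(s)|$, with $s$ complex. Then $M\le\sum_jc_j|Z_j|$, where $c_j=\sqrt{e/j!}$ and $\sum_jc_j<6$. Jensen's inequality gives
$$\mathbb E\,e^{M^2/144}\le\mathbb E\,e^{Z_0^2/4}=\sqrt2.$$
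Put $\Lambda:=\log(150N)$. By Markov's inequality and a union bound, all $N$ samples have $M^2\le144\Lambda$ with probability at least $1-\sqrt2/150>0.99$.

The solution $\varphi$ is holomorphic and bounded by $1$ on $|t|<1/M$. Cauchy's estimate gives $|\varphi^{(k)}(0)|\le k!\,M^k$, so $|Y|\le e\,r!\max(M,1)^r$. On the event above,
$$\widehat{\mathrm{Var}}\le2e^2(r!)^2(144\Lambda)^r.$$
Dividing by (16) and using $r!\ge(r/e)^r$ gives
$$\frac{\widehat{\mathrm{Var}}}{\mathrm{Var}[Y]}\le e^2\Big(\frac{72\pi^2e\,\Lambda}{r}\Big)^r.$$
Since $\Lambda\le9\log N$ for $N\ge2$, the result follows. $\square$
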